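\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{The price of equivariance under changes of units\\ and an outlyingness induced median of means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimate of a mean vector should not depend on the units of measurement, and it should have sub-Gaussian deviations when only a covariance matrix exists. Full affine equivariance is known to conflict with the second requirement. This article determines, up to logarithmic factors, the cost of equivariance under an arbitrary system of units.

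Describe the unit of each coordinate by its vector of exponents in the base units, and let $h$ be the largest number of these vectors in convex position. At confidence $1-\delta$, the best equivariant estimator exceeds the sub-Gaussian bound by the factor $\sqrt{\min\{h,\log(1/\delta)\}}$, up to logarithms. With one base unit the factor is an absolute constant, in every dimension. In particular, a single estimator is sub-Gaussian in each norm of a Sobolev scale. No estimator that reweights the observations has this property.

The upper bound in terms of $h$ is attained by an outlyingness induced median of means, through a Helly-type theorem for ellipsoids. It allows contaminated samples. For a fixed number of base units and data without ties, a variant is computable in polynomial time. For a family of linear functionals estimated coherently, the price at high confidence is determined up to constants by the largest circuit of the family.

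\bigskip\noindent\textbf{Key words and phrases:} equivariance, sub-Gaussian performance, outlyingness, convex position, finite sample breakdown point, computability.

\medskip\noindent\textbf{Running title:} The price of unit equivariance.
\end{abstract}

\section{Introduction}

The sample mean commutes with every affine map, but it is unreliable for heavy-tailed or contaminated data. Catoni (2012) and Devroye et al.\ (2016) studied univariate estimators that have Gaussian-like deviations under a second moment alone. Lugosi and Mendelson (2019a) found such an estimator for vectors, and Hopkins (2020) one that runs in polynomial time. Other norms are treated by Lugosi and Mendelson (2019b) and Aden-Ali et al.\ (2026). Each multivariate construction starts from a norm fixed in advance. Its answer can change in an essential way when lengths are recorded in feet instead of metres.

Zuo (2021) proposed judging these estimators by four criteria together: equivariance, robustness, sub-Gaussian performance and computability. He analysed a univariate winsorized mean and left the extension to high dimensions open. We study how much equivariance is compatible with the other three criteria.

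Let $X=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a law $P$ on $\R^d$ with mean $\mu$ and covariance $\Sigma$, both unknown. We observe a sample $Y$ that differs from $X$ in at most $m$ points, chosen arbitrarily. Fix $\delta\le 1/100$ and write
\[
k=\log(1/\delta),\qquad \kappa=k+m .
\]
Products, quotients, powers and minima ($\wedge$) of vectors are coordinatewise. The norm $\|\cdot\|$ is Euclidean, and $C$ denotes absolute constants that may change from line to line.

\hd{(i) Equivariance.} Suppose that the coordinates are measured in units derived from $r$ base units, and that coordinate $a$ has the \emph{exponent vector} $\omega_a\in\R^r$. For example, with base units of length and time, a velocity has $\omega_a=(1,-1)$. Changes of the base units, together with a common rescaling, form the group
\[
\W=\{w\in(0,\infty)^d:\ w(a)=\exp(t_0+\ip{t}{\omega_a}),\ t_0\in\R,\ t\in\R^r\}.
\]
An estimator $T$ is \emph{unit equivariant} if $T(wY+x)=wT(Y)+x$ for all $w\in\W$ and $x\in\R^d$. Every connected group of diagonal matrices containing the positive scalars has this form.

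\hd{(ii) Robustness.} We ask for error bounds under contamination. We also consider the replacement breakdown point (RBP) of Donoho and Huber (1983), the least fraction of replaced observations that can make the estimate unbounded.

\hd{(iii) Sub-Gaussian performance.} Let $\Sigma_w$ be the covariance of $wX_1$. The sub-Gaussian radius in the units $w$, including the usual contamination term, is
\[
R_w=\sqrt{\Tr(\Sigma_w)/n}+\sqrt{\lambda_{\max}(\Sigma_w)\,\kappa/n}.
\]

\hd{Definition 1.1} An estimator $T$ has \emph{price} $L\ge1$ if, for every $P$ and every $w\in\W$, with probability at least $1-\delta$ all possible $Y$ satisfy
\begin{equation}\label{price}
\|w(T(Y)-\mu)\|\le L R_w .
\end{equation}
Let $L_*$ be the infimum of the prices of unit equivariant estimators.

\medskip
For a unit equivariant $T$, requiring (\ref{price}) for $w=1$ and all $P$ already gives it for all $w$. So $L_*$ is the best constant in the ordinary Euclidean sub-Gaussian bound that such an estimator can have.

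\hd{(iv) Computability.} We count operations on real numbers, including $\exp$ and $\log$.

\medskip
Earlier work concerns the two extremes of equivariance. Similarity transformations cost nothing, since they preserve the Euclidean norm up to a factor; see also Dalalyan and Minasyan (2022). For the full affine group, Chen and Cherapanamjeri (2023) (CC23) attain the Mahalanobis error $\sqrt{dk/n}$ and prove a lower bound of order $\sqrt{dk/(n\log d)}$. Depersin and Lecu\'e (2021) recover the sub-Gaussian rate under further assumptions on $P$. To our knowledge, the price has not been determined for the groups in between.

The answer involves three numbers. Let $s$ be the number of distinct exponent vectors and $\ell$ the least number of lines covering them. Let $h$ be the largest number of them in \emph{convex position}, meaning that each is a vertex of their convex hull. For $n\ge C\kappa$ we prove
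\begin{equation}\label{main}
\frac{M}{C\log(2M)}\ \le\ L_*^2\ \le\ C\min\{\kappa,\ \ell,\ h\log(2h)\log(2s)\},\qquad M=\min\{h,\kappa\}.
\end{equation}
Three cases show the range of behavior.
\begin{itemize}
\item \emph{One base unit is free.} Here $\ell=1$, so $L_*\le C$. For example, let the coordinates be Fourier coefficients of a random curve and let $\omega_a$ be the logarithm of the frequency. Then one estimator is sub-Gaussian in the Sobolev norm of each order, however many frequencies are kept.
\item \emph{Two base units can cost as much as $d$ independent ones.} For $\omega_a=(a,a^2)$ one has $h=d$.
\item \emph{Intermediate powers occur.} Let the exponents be all pairs of nonnegative integers with sum at most $p$. Then $h\asymp p^{2/3}\asymp d^{1/3}$ (Jarn\'ik 1926), and the price at high confidence is $d^{1/6}$, up to logarithms.
\end{itemize}

Section 2 examines the two standard kinds of estimators. Section 3 introduces a new one. Section 4 proves (\ref{main}), treats computation, and solves the corresponding problem for linear functionals. Section 5 concludes.

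\section{Coordinatewise and reweighted estimators}

Let $K$ be the least odd integer with $K\ge C_0\kappa$, where $C_0\ge200$ is a large absolute constant, and assume $K\le n$. Form $K$ disjoint blocks of $\lfloor n/K\rfloor\ge n/(2K)$ observations. Let $Z_1,\dots,Z_K$ be the block means of $Y$. At most $K/200$ blocks are contaminated.

\hd{(I) Coordinatewise median of means.} This estimator is equivariant under all positive diagonal maps. The following bound is standard.

\hd{Claim 2.1} The coordinatewise median $T$ of $Z_1,\dots,Z_K$ has price $C\sqrt\kappa$.

\hd{Proof:} Call a block good if $\|w(Z_b-\mu)\|^2\le20K\Tr(\Sigma_w)/n$. Before contamination, each block is good with probability at least $9/10$. By Hoeffding's inequality, at least $3K/4$ observed blocks are good with probability at least $1-\delta$. For each $a$, at least $K/4$ good blocks then satisfy $|Z_{ba}-\mu_a|\ge|T_a-\mu_a|$. Summing over coordinates gives $\|w(T-\mu)\|^2\le80K\Tr(\Sigma_w)/n$. \pend

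\hd{(II) Reweighted means.} Trimmed means, outlyingness weighted means, the spatial median of means and spectral reweighting methods (for which see Oliveira, Rico and Thompson 2026) take values in the affine hull of the sample. We show that this alone forces a high price.

The next two lemmas underlie all our lower bounds. The idea of making one atom of a simplex rare is from CC23. For an integer $M\ge1$ put
\begin{equation}\label{par}
\theta=(10M)^{-3},\qquad j=m+\Big\lfloor\frac{k}{6\log(10M)}\Big\rfloor,\qquad p=\frac{j}{10n}.
\end{equation}
Given a law $P$ on $\{0,1\}^M$, let $P_a$ be the law obtained by resetting coordinate $a$ to $0$ with probability $1-\theta$. Let $N_a$ be the number of observations whose coordinate $a$ equals $1$. Let $A$ be any estimator with values in $\R^M$.

\hd{Lemma 2.1} Suppose that under $P_a$, with probability at least $1-\delta$, all possible $Y$ with points in $\{0,1\}^M$ satisfy $A_a(Y)\le p/2$. Then under $P$,
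\[
\Pr(A_a(X)>p/2)\le\sqrt\delta+\Pr(N_a>j).
\]

\hd{Proof:} Apply the resetting independently to the points of a $P$-sample $X$. This gives a $P_a$-sample $X'$. If $N_a\le j$, then with conditional probability at least $\theta^{j-m}$ the first $\min\{N_a,j-m\}$ ones survive. In that case $X$ is a possible contamination of $X'$. Hence
\[
\theta^{j-m}\Pr(A_a(X)>p/2,\ N_a\le j)\le\delta .
\]
By (\ref{par}), $\theta^{j-m}\ge\sqrt\delta$. \pend

\hd{Lemma 2.2} Assume $k\ge C\log^2(2M)$ and $n\ge Mj$. Let $P$ put mass $p$ on each of $e_1,\dots,e_M$ and the rest on $0$. Suppose that each of the following holds with probability at least $1-\delta$, under contamination as in Lemma 2.1:
\begin{itemize}
\item[(a)] under $P_a$, the error of $A_a$ is at most $\varepsilon$ standard deviations of coordinate $a$, for $a=1,\dots,M$;
\item[(b)] under $P$, the error of $\sum_aA_a$ is at most $\varepsilon$ standard deviations of the coordinate sum.
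\end{itemize}
Then $\varepsilon^2\ge Mj/(40n)$.

\hd{Proof:} Suppose instead that $\varepsilon^2<Mp/4$. On the event in (a), $A_a\le\theta p+\varepsilon\sqrt{\theta p}\le p/2$. Under $P$ we have $\Pr(N_a>j)\le(enp/j)^j=(e/10)^j$. The assumption on $k$ gives $M(\sqrt\delta+(e/10)^j)\le1/2$. By Lemma 2.1, with probability at least $1/2$ under $P$ all $A_a$ are at most $p/2$. The error of their sum is then at least $Mp/2>\varepsilon\sqrt{Mp}$, contradicting (b). \pend

\hd{Claim 2.2} Let $s\ge2$, $k\ge C\log^2s$ and $n\ge s\kappa$. If $T$ always lies in the affine hull of the sample and has price $L$, then $L^2\ge s/(C\log s)$.

\hd{Proof:} Put $M=s-1$, and label $s$ coordinates with distinct exponents by $0,\dots,M$. Choose $t$ so that the numbers $x_a=\ip{t}{\omega_a-\omega_0}$, $0\le a\le M$, are distinct. For $\xi\in\R^M$ write $\xi_0=\xi_1+\dots+\xi_M$. For $\tau>0$, let $\Phi\xi\in\R^d$ have coordinates $e^{-\tau x_a^2}\xi_a$ for $0\le a\le M$, and zeros elsewhere. The map $\Phi$ is linear and injective. By the hypothesis on $T$, the equation $T(\Phi Y)=\Phi A(Y)$ defines an estimator $A$.

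Define $w_a\in\W$ by $w_a(b)=\exp(2\tau x_a\ip{t}{\omega_b-\omega_0}-\tau x_a^2)$. Then
\[
(w_a\Phi\xi)_b=e^{-\tau(x_a-x_b)^2}\xi_b,\qquad 0\le a,b\le M .
\]
Thus $\|w_a\Phi\xi\|\ge|\xi_a|$. Moreover, for the law of $\Phi\xi$ with $\xi$ random, $R_{w_a}\to\mathrm{sd}(\xi_a)(1+\sqrt\kappa)/\sqrt n$ as $\tau\to\infty$. Use $w_a$ under $P_a$ and $w_0$ under $P$. For large $\tau$, Lemma 2.2 applies with $\varepsilon=3L\sqrt{\kappa/n}$, and gives $L^2\ge Mj/(360\kappa)$. Finally, $j\ge\kappa/(C\log s)$. \pend

Table 1 compares these bounds with those of Section 4.

\begin{table}[h]
\centering
\begin{tabular}{lll}
estimator & squared price & one base unit, $s=d$\\ \hline
coordinatewise median of means & $\le C\kappa$ & $\le C\kappa$\\
any reweighted mean & $\ge s/(C\log s)$ & $\ge d/(C\log d)$\\
estimator of Section 3 & $\le C\min\{\ell,h\log(2h)\log(2s)\}$ & $\le C$\\ \hline
\end{tabular}
\caption{Prices under changes of units. The second row assumes the conditions of Claim 2.2.}
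\end{table}

\section{An outlyingness induced median of means}

For $v\in\R^d$, let $\med(v)$ be the median of $\ip{v}{Z_1},\dots,\ip{v}{Z_K}$. For $w\in\W$ put
\[
D_w(x)=\sup_{\|v/w\|\le1}|\ip{v}{x}-\med(v)|,\qquad S_w=\min_xD_w(x).
\]
By duality,
\begin{equation}\label{tri}
|D_w(x)-D_w(x')|\le\|w(x-x')\|\le D_w(x)+D_w(x').
\end{equation}
In particular the minimum is attained, at a point $c_w$ say. For one fixed $w$, the point $c_w$ is essentially the estimator of Lugosi and Mendelson (2019b).

If some $S_w$ is zero, then $\med(v)=\ip{v}{x}$ for a single $x$ and all $v$, and we set $\widehat\mu=x$. Otherwise define the \emph{outlyingness} of $x$ by
\begin{equation}\label{out}
O(x)=\sup_{w\in\W}\frac{D_w(x)}{S_w}.
\end{equation}
This function is convex and lower semicontinuous, and its sublevel sets are bounded. We will see that it is finite somewhere. Let $\widehat\mu$ be the centroid of its set of minimizers, taken within the affine hull of that set.

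Definition (\ref{out}) is modelled on the outlyingness of Stahel (1981) and Donoho (1982), whose minimizer is the projection median (Zuo 2003). Depersin and Lecu\'e (2021) applied that notion to block means. The denominator here is different. In place of the spread of one projection, $S_w$ measures how far the directional medians are from a linear function in the units $w$.

Replacing $Y$ by $gY+y$, with $g\in\W$, makes the new value of $D_w$ at $gx+y$ equal to the old value of $D_{wg}$ at $x$. Since $\W$ is a group, $\widehat\mu$ is unit equivariant. It uses no knowledge of $\Sigma$. The task is to show that every data set has a point of small outlyingness.

\section{Main results}

We begin with geometry. Call a family $\F$ of pairs $(w,c)\in\W\times\R^d$ \emph{compatible} if
\[
\|(w\wedge w')(c-c')\|\le2\qquad\text{for all }(w,c),(w',c')\in\F .
\]
This holds, for instance, if the ellipsoids $\{x:\|w(x-c)\|\le1\}$ meet pairwise. For a finite family, let $W$ be the coordinatewise maximum of its weights. For each of the $s$ distinct exponent vectors, choose a member whose weight attains $W$ there. Call the chosen members \emph{leaders}.

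\hd{Lemma 4.1} A finite union of sets $\{a:w_i(a)\ge y\}$, with $w_i\in\W$ and $y>0$, is the union of at most $h$ of them.

\hd{Proof:} Take a minimal subfamily with the same union. Each of its sets contains a coordinate $a_i$ that lies in no other. The function $\log w_i$ is affine in the exponent vector. It is at least $\log y$ at $\omega_{a_i}$ and smaller at every other $\omega_{a_{i'}}$. So these vectors are in convex position. \pend

\hd{Lemma 4.2} If the exponent vectors lie on a line, there is a set of leaders whose weights $w_l$ satisfy $W\le8\max_lw_l$ and $\sum_lw_l\le4\max_lw_l$.

\hd{Proof:} Identify the distinct exponents with real numbers $x_1<\dots<x_s$. Let $f_i$ be the affine function giving the logarithm of the leading weight at $x_i$. For $i<i'$, the difference $f_{i'}-f_i$ is nonpositive at $x_i$ and nonnegative at $x_{i'}$. It is therefore nondecreasing.

First scan upwards. Select index $1$, and select $i'$ whenever $f_{i'}(x_{i'})>f_i(x_{i'})+1$, where $i$ is the last index selected. Then scan the selected indices downwards. Keep the largest, and keep $i$ whenever $f_i(x_i)>f_{i'}(x_i)+1$, where $i'$ is the last index kept.

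At any exponent $x$, the last selected $i$ with $x_i\le x$ has $f_i(x)\ge\log W(x)-1$. If $i$ is not kept, some kept $i'>i$ has $f_{i'}\ge f_i-1$ on $[x_i,\infty)$. Since $e^2<8$, the first inequality follows.

Consecutive kept indices $i<i'$ satisfy $f_{i'}\ge f_i+1$ on $[x_{i'},\infty)$, by the first scan. They satisfy $f_i\ge f_{i'}+1$ on $(-\infty,x_i]$, by the second. So at any $x$ the kept weights decay geometrically as their indices move away from $x$ on either side. Their sum is at most $2/(1-e^{-1})<4$ times their maximum. \pend

The next lemma is the core of the article. Put
\[
\Lambda=C\sqrt{\min\{\ell,\ h\log(2h)\log(2s)\}} .
\]

\hd{Lemma 4.3 (Ellipsoid lemma)} For every compatible family $\F$ there is a point $T$ such that $\|w(T-c)\|\le\Lambda$ for all $(w,c)\in\F$. For finite $\F$, the point $T$ is computed in polynomial time from the leaders and a cover of the exponents by $\ell$ lines.

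\hd{Proof:} By compactness, assume that $\F$ is finite. Suppose that a subfamily $(w_l,c_l)$, with $V=\max_lw_l$, satisfies
\begin{equation}\label{sub}
W\le8V,\qquad \sum_lw_l\le NV .
\end{equation}
We construct $T$ with
\begin{equation}\label{goal}
E:=\max_{(w,c)\in\F}\|w(T-c)\|\le C\sqrt{h\log(2h)\log(2N)} .
\end{equation}
This suffices. The leaders satisfy (\ref{sub}) with $N=s$, which gives one of the two bounds. On a line, $h\le2$, and Lemma 4.2 allows $N=4$, so that $E\le C$. In general, partition the coordinates among $\ell$ lines. The restriction of $\F$ to each part is compatible, and the squared errors of the parts add up to at most $C\ell$.

\emph{Construction.} Put
\[
q=3+\log N,\qquad G=\Big(\sum_lw_l^q\Big)^{1/q},\qquad \pi_l=\frac{w_l}{G},\qquad T=\sum_l\pi_l^q\,c_l .
\]
Then $\sum_l\pi_l^q=1$ and $V\le G\le N^{1/q}V\le eV$. At a given coordinate, separate the terms with $\pi_l\ge1/e$ from the others. This gives
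\begin{equation}\label{nine}
\sum_l\pi_l^{q-2}\le e^2\sum_l\pi_l^q+e^{-(q-3)}\sum_l\pi_l\le e^2+1<9 .
\end{equation}

Let $(w_*,c_*)$ attain the maximum $E$. Replace every $(w,c)$ by $(w/w_*,\,w_*(c-c_*))$, and $T$ by $w_*(T-c_*)$. Compatibility, (\ref{sub}), the $\pi_l$ and $E$ are unchanged. We may therefore assume $(w_*,c_*)=(1,0)$. Now
\[
E=\|T\|,\qquad W\ge1,\qquad \|(w\wedge1)c\|\le2\quad\text{for all }(w,c)\in\F .
\]
Put $y=2\sqrt h$, and split the coordinates into $F=\{a:W(a)\ge y\}$ and its complement $B$.

\emph{The coordinates in $F$.} By Lemma 4.1, $F$ can be partitioned into at most $h$ sets, on each of which some member $(w,c)$ of $\F$ has $w\ge y$. On such a set, $c$ has norm at most $2$, and $T-c$ has norm at most $E/y$. Hence
\begin{equation}\label{far}
\|T1_F\|\le\sqrt h\,(2+E/y)=2\sqrt h+E/2 .
\end{equation}

\emph{The coordinates in $B$.} Here $1/8\le G\le ey$. Since $\pi_l\le1$,
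\[
\frac{\pi_l^q}{(w_l\wedge1)^2}=\max\{\pi_l^q,\ \pi_l^{q-2}G^{-2}\}\le64\,\pi_l^{q-2}.
\]
Jensen's inequality in each coordinate now gives
\begin{equation}\label{near}
\|T1_B\|^2\le\sum_l\sum_{a\in B}\pi_l(a)^qc_l(a)^2\le256\sum_l\max_{a\in B}\pi_l(a)^{q-2}.
\end{equation}
Divide $B$ into at most $1+q\log(8ey)$ shells, on each of which $G$ varies by a factor of at most $e^{1/q}$. The convex hull of the exponent vectors in a shell has at most $h$ vertices. Every $w_l$ attains its maximum over the shell at one of them, because $\log w_l$ is affine. Choose one coordinate of the shell for each vertex. By (\ref{nine}),
\[
\sum_l\max_{a\in\text{shell}}\pi_l(a)^{q-2}\le e\sum_{\text{vertices }a}\ \sum_l\pi_l(a)^{q-2}\le9eh .
\]
Summing over shells in (\ref{near}) gives $\|T1_B\|^2\le Chq\log(2h)$. With (\ref{far}), we obtain $E\le E/2+C\sqrt{hq\log(2h)}$, which proves (\ref{goal}). \pend

The probabilistic input concerns one $w$ at a time. It is due to Lugosi and Mendelson (2019a,b), and we include the short proof.

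\hd{Lemma 4.4} Fix $w\in\W$ and put $\rho=CR_w$. With probability at least $1-\delta$, for all possible $Y$ and all $u$ with $\|u\|\le1$, at most $K/100$ blocks satisfy $|\ip{u}{w(Z_b-\mu)}|>\rho$. In particular, $D_w(\mu)\le\rho$.

\hd{Proof:} The case $\Sigma=0$ is trivial. Otherwise let $\zeta_b$ be the value of $w(Z_b-\mu)$ before contamination. Put $\psi(x)=\min\{1,(2|x|/\rho-1)_+\}$ and $\Psi=\sup_{\|u\|\le1}\sum_b\psi(\ip{u}{\zeta_b})$. Chebyshev's inequality, symmetrization and contraction (Boucheron, Lugosi and Massart 2013) give
\[
\mathbb E\Psi\le K\,\frac{8K\lambda_{\max}(\Sigma_w)}{n\rho^2}+\frac{4K}{\rho}\sqrt{\frac{2\Tr(\Sigma_w)}{n}}\le\frac K{400}.
\]
By the bounded differences inequality, $\Pr(\Psi>K/200)\le\exp(-2K/400^2)\le\delta$. Contamination adds at most $K/200$ blocks. \pend

We can now prove the main results.

\hd{Theorem 4.1} For every data set,
\begin{equation}\label{oracle}
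\|w(\widehat\mu-x)\|\le(\Lambda+2)D_w(x)\qquad\text{for all }x\in\R^d,\ w\in\W .
\end{equation}
The estimator $\widehat\mu$ is unit equivariant, has price $C\Lambda$, and has RBP at least $(K+1)/(2n)$.

\hd{Proof:} Pairs $(w,c)$ with $D_w(c)\le1$ form a compatible family. Indeed, if $\|v/(w\wedge w')\|\le1$, then both $\ip{v}{c}$ and $\ip{v}{c'}$ are within $1$ of $\med(v)$.

If $\med$ is linear, (\ref{oracle}) is immediate. Otherwise apply Lemma 4.3 to the pairs $(w/S_w,c_w)$, $w\in\W$. By (\ref{tri}), the resulting point has outlyingness at most $\Lambda+1$. Hence $D_w(\widehat\mu)\le(\Lambda+1)S_w\le(\Lambda+1)D_w(x)$, and (\ref{tri}) gives (\ref{oracle}).

For the price, take $x=\mu$ and use Lemma 4.4. For the RBP, take $x=0$ and $w=1$. If fewer than $K/2$ observations are replaced, $D_1(0)$ is at most the largest norm of an original block mean. \pend

\hd{Theorem 4.2} Let $M=\lfloor\min\{h,\kappa\}\rfloor$ and $n\ge\kappa$. Every estimator with price $L$ satisfies $L^2\ge M/(C\log(2M))$. If $m\ge k$, then $L^2\ge M/C$.

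\hd{Proof:} Since $L\ge1$, we may assume that $M$ is large and $L^2\le M$. Use the parameters (\ref{par}). One of $m$ and $k$ is at least $\kappa/2\ge M/2$, so $j\ge\kappa/(24\log(10M))$.

Choose $M$ coordinates whose exponent vectors are in convex position. Under $P$, let them be independent Bernoulli$(p)$ variables, and let all other coordinates vanish. Each chosen $\omega_a$ is strictly separated from the other chosen exponents by a hyperplane. So there is $w\in\W$ with $w(a)=1$ and with arbitrarily small values at the other chosen coordinates. Under $P_a$ we can thus arrange $\Tr(\Sigma_w)\le2\theta p$, and then $R_w\le3\sqrt{\theta p\kappa/n}$. On the event (\ref{price}),
\[
T_a\le\theta p+3L\sqrt{\theta p\kappa/n}=p\big(\theta+3L\sqrt{10\theta\kappa/j}\big)\le p/2 .
\]

Under $P$, Markov's inequality gives $\Pr(N_a>j)\le1/10$. Lemma 2.1 then gives $\Pr(T_a>p/2)\le1/5$. With probability at least $3/5$, at least half of the chosen coordinates therefore have $T_a\le p/2$. On that event $\|T-\mu\|^2\ge Mp^2/8$. On the other hand, $M\le\kappa$ implies $R_1^2\le4p\kappa/n$. It follows that
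\[
L^2\ge\frac{Mnp}{32\kappa}=\frac{Mj}{320\kappa}.
\]
This gives the first assertion. If $m\ge k$, then $j\ge\kappa/2$, which gives the second. \pend

\hd{Remarks 4.1}
\begin{itemize}
\item[(i)] Claim 2.1 and Theorems 4.1 and 4.2 prove (\ref{main}). The upper bound needs only $n\ge C\kappa$, so $d$ may be far larger than $n$.
\item[(ii)] If $m\ge k$ and a fixed fraction of the distinct exponents are in convex position, the bounds match: $L_*^2\asymp\min\{h,\kappa\}$.
\item[(iii)] A class of unit systems has uniformly bounded price if and only if $h$ is bounded on it. Necessity follows from Theorem 4.2. For sufficiency, take a maximal set of exponents with no three collinear and project it generically to the plane. By Erd\H os and Szekeres (1935), more than $4^h$ such points contain $h+1$ in convex position. So the set has at most $4^h$ points, and maximality gives $\ell\le16^h$.
\item[(iv)] Inequality (\ref{oracle}) and the RBP bound hold for any odd $K\le n$. For $K=n$ the RBP is $(n+1)/(2n)$, the largest possible under translation equivariance.
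\end{itemize}

Definition (\ref{out}) is not an algorithm. For a fixed number of base units it can be replaced by one.

\hd{Theorem 4.3} Fix $r$, and suppose that a cover of the exponents by $\ell$ lines is given. There is a unit equivariant estimator, computed in polynomial time, that is defined whenever no coordinate is constant on $0.9K$ or more block means. It satisfies (\ref{price}) with $L=C\Lambda$ for every $P$ with atomless marginals.

\hd{Proof:} For atomless marginals, the condition on ties holds almost surely for all possible $Y$. Call $w\in\W$ \emph{admissible} if, for some point $x$ and some set $S$ of at least $0.9K$ blocks, the matrix with rows $w(Z_b-x)$, $b\in S$, has operator norm at most $\sqrt K$. One may always take $x$ to be the mean over $S$.

\emph{Step 1: on the event of Lemma 4.4, $w/(15\rho)$ is admissible.} We use the Gaussian rounding argument of Depersin and Lecu\'e (2022). Write $\zeta_b=w(Z_b-\mu)$. Let $Q$ be positive semidefinite with trace $1$, and let $g\sim N(0,Q)$. If $\zeta_b^\top Q\zeta_b>100\rho^2$, then $|\ip{g}{\zeta_b}|>2\rho>\rho\|g\|$ with probability at least $1-0.16-0.25>1/2$. So at most $K/50$ blocks have this property.

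By the minimax theorem there is $\alpha\in[0,1]^K$ with $\sum\alpha_b\ge0.98K$ and $\sum\alpha_b\zeta_b\zeta_b^\top\preceq100\rho^2KI$. Take $S=\{b:\alpha_b\ge1/2\}$, which has at least $0.96K$ elements.

\emph{Step 2: a short list of weights.} We construct a list with the following property. For every admissible $w$ and every coordinate $a_0$, it contains a $w'$ such that $w'(a_0)\ge w(a_0)$ and $w'/3$ is admissible.

Let $S$ witness the admissibility of $w$, and let $\Delta_a>0$ be the range of coordinate $a$ over $S$. Then $w(a)\Delta_a\le2\sqrt K$. Let $\gamma_a$ be the least number $2^i/\sqrt d$, with $i\ge0$ an integer, that is at least $w(a)\Delta_a$. Suppose that $w'\in\W$ satisfies
\begin{equation}\label{lp}
w'(a)\Delta_a\le\gamma_a\qquad(1\le a\le d).
\end{equation}
In the matrix for $w'$ and $S$, the columns with $\gamma_a>1/\sqrt d$ have $w'(a)\le2w(a)$. The other columns have entries of size at most $1/\sqrt d$. The operator norm is thus at most $3\sqrt K$, and $w'/3$ is admissible.

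Maximizing $\log w'(a_0)$ subject to (\ref{lp}) is a bounded linear program in $(t_0,t)$, and $w$ is feasible. The optimum is attained on the whole of a minimal face. That face is the solution set of at most $r+1$ of the constraints, taken as equations. Whatever $w$ and $S$ are, each equation is one of at most $CdK^2\log(dK)$ possibilities. List one solution of every solvable system of at most $r+1$ such equations.

\emph{Step 3: centers.} For each listed $w'$, put $y_{bb'}=w'(Z_b-Z_{b'})$. Look for $\beta\in[0,1]^{K\times K}$ with
\[
\sum\beta_{bb'}\ge0.8K^2,\qquad \sum\beta_{bb'}y_{bb'}y_{bb'}^\top\preceq20K^2I .
\]
If $w'/3$ is admissible, the indicator of $S\times S$ satisfies these constraints with $0.81$ and $18$ in place of $0.8$ and $20$. Pairs with $\|y_{bb'}\|^2>18K^2$ may be discarded beforehand. An approximate semidefinite programming solver then finds a solution in polynomial time. Discard $w'$ if none is found.

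Given $\beta$, let $H=\{b:\sum_{b'}\beta_{bb'}\ge0.6K\}$, so that $|H|\ge K/2$. Fix $v$ with $\|v/w'\|\le1$. Each $b\in H$ puts weight at least $0.1K$ on blocks whose projections lie weakly on the other side of $\med(v)$. Therefore
\[
0.1K\sum_{b\in H}(\ip{v}{Z_b}-\med(v))^2\le20K^2 .
\]
The mean $c$ of the $Z_b$, $b\in H$, thus satisfies $D_{w'}(c)\le20$.

\emph{Step 4: aggregation.} The pairs $(w'/20,c)$ are compatible. Output the point $T$ of Lemma 4.3. On the event of Lemma 4.4, adjoining the pair $(w/(300\rho),\mu)$ keeps the family compatible. By Steps 1 and 2 it does not increase $W$, so the same leaders serve for the enlarged family. Hence $\|w(T-\mu)\|\le300\Lambda\rho$.

To ensure equivariance, form the vector of logarithms of the coordinate ranges of $Z_1,\dots,Z_K$. Let $\log\widehat g$ be its orthogonal projection onto the linear space $\log\W$. Run the algorithm on the points $(Z_b-Z_1)/\widehat g$ and transform back. These points are invariant under translations and changes of units. The error bound is preserved, since on the event of Lemma 4.4 it holds deterministically for any weight in $\W$, including $w\widehat g$. \pend

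Finally, we consider quantities that are linearly related, such as regional figures and their totals. Let $\U\subset\R^d$ be a finite set of nonzero vectors. Estimates of the numbers $\ip{u}{\mu}$, $u\in\U$, respect all linear relations precisely when they have the form $\ip{u}{T}$. Separately winsorized estimates need not have this form, a familiar difficulty in survey sampling (Favre-Martinoz, Haziza and Beaumont 2015).

Say that $T$ has \emph{radius} $\varepsilon$ on $\U$ if, for each $P$ and each $u\in\U$, with probability at least $1-\delta$ all possible $Y$ satisfy
\[
|\ip{u}{T(Y)-\mu}|\le\varepsilon\sqrt{u^\top\Sigma u}.
\]
A \emph{circuit} is a minimal linearly dependent subset. Let $\nu$ be the largest size of a circuit of $\U$, with $\nu=2$ if there is none.

\hd{Theorem 4.4} Put $J=\lceil m+4k/\log\nu\rceil$ and assume $n\ge8\nu J$. An estimator computed by linear programming has radius $C\sqrt{\nu J/n}$ on $\U$. If $k\ge C\log^2\nu$, no estimator has radius below $C^{-1}\sqrt{\nu J/n}$.

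\hd{Proof:} \emph{Construction.} Put $N=4\nu J\le n/2$. For $u\in\U$, let $T^+(u)$ be the mean of the $\ip{u}{Y_i}$ after removing the $2J$ largest and the $N-2J$ smallest. Define $T^-(u)$ with the two tails exchanged. Let $T$ be any solution of
\begin{equation}\label{slab}
T^-(u)\le\ip{u}{T}\le T^+(u),\qquad u\in\U .
\end{equation}

To see that a solution exists, we refine the Helly argument of CC23. Take at most $\nu$ members of $\U$. Remove the $2J$ extreme observations in both tails of each, and then further observations until $N$ have been removed. The mean of the rest satisfies (\ref{slab}) for these members.

If the whole system were infeasible, Farkas' lemma would give a certificate in the cone of nonnegative relations among the vectors $\pm u$. Some extreme ray of that cone would also be a certificate. Its support is a minimal dependent set, so it involves at most $\nu$ members of $\U$. This is a contradiction.

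\emph{Upper bound.} If $u^\top\Sigma u=0$, then $T^\pm(u)=\ip{u}{\mu}$ almost surely. Otherwise standardize the projections of $X$ and $Y$, and call them $\xi_i$ and $\eta_i$, so that $\xi_i$ has mean $0$ and variance $1$. Put $\beta=\nu^{1/4}\sqrt{en/J}$ and $\tau=\sqrt{n/N}\le\beta$.

The probability that at least $J$ of the $\xi_i$ exceed $\beta$ is at most $(en/(J\beta^2))^J=\nu^{-J/2}\le\delta^2$. Outside this event, every $\eta_i$ retained in $T^+(u)$ is at most $\beta$. Let $\phi$ denote winsorization to $[-\tau,\beta]$. Then
\[
\sum_{\text{retained}}\eta_i\le\sum_{i=1}^n\phi(\eta_i)+N\tau\le\sum_{i=1}^n\phi(\xi_i)+2m\beta+N\tau .
\]
We have $\mathbb E\phi(\xi_1)\le\mathbb E(-\xi_1-\tau)_+\le1/(4\tau)$ and $\mathrm{Var}\,\phi(\xi_1)\le1$. By Bernstein's inequality, outside another event of probability $\delta^2$ the right side is at most
\[
C\big(\sqrt{nN}+\sqrt{nk}+\beta(k+m)\big)\le C\sqrt{n\nu J}.
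\]
Here we used $k+m\le CJ\log\nu$. Divide by $n-N\ge n/2$, treat $T^-(u)$ in the same way, and note that $4\delta^2\le\delta$.

\emph{Lower bound.} Put $M=\nu-1$. After its members are rescaled, a largest circuit reads $u_0=u_1+\dots+u_M$ with $u_1,\dots,u_M$ independent. If there is no circuit, take $u_0=u_1\in\U$. Choose a linear map $\Phi:\R^M\to\R^d$ with $\ip{u_a}{\Phi\xi}=\xi_a$. The estimator $A_a(Y)=\ip{u_a}{T(\Phi Y)}$ satisfies the hypotheses of Lemma 2.2, and $J/C\le j\le J$. \pend

\hd{Remark 4.2} For $m=0$ and $k\ge C\log^2\nu$, coherence thus costs a factor of exact order $\sqrt{\nu/\log\nu}$ over the univariate sub-Gaussian radius. The dimension and the size of $\U$ play no further role. For the contrasts $\mu_a-\mu_b$ along the edges of a graph with a cycle, $\nu$ is the length of the longest cycle.

\section{Concluding remarks}

\hd{Why reweighting fails.} In the example of Claim 2.2, each nonzero observation is extreme in some choice of units, because of one coordinate that is negligible in the original units. A weighted mean must discard the whole observation, and the resulting biases add up. The point built in Lemma 4.3 combines different centers in different coordinates, and it may leave the affine hull of the data. By Claim 2.2, any estimator with bounded price on a Sobolev scale must sometimes do so.

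\hd{Sources of the geometric ideas.} Lemma 4.2 is a finite version of the classical approximation of a log-convex function by a sparse sum of exponentials (Erd\H os and K\"ov\'ari 1956). The same device is used in real interpolation theory. The weights $\pi_l^q$ are a deterministic relative of clustering by exponential shifts (Miller, Peng and Xu 2013). The new step is to bound their overlap, shell by shell, through convex position.

\hd{Some open problems.} The two sides of (\ref{main}) differ by logarithmic factors, and we do not know whether $\log(2s)$ can be replaced by a power of $\log(2h)$. The running time in Theorem 4.3 is exponential in $r$. It also remains to find the quantity that replaces $h$ for general noncommutative groups.

\end{document}
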